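\documentclass[a4paper,10pt]{article}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{An iteration scheme for unbounded accretive operators\\ in uniformly smooth spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iteration scheme is constructed for the inclusion $0\in Ax+Bx$ in a uniformly smooth Banach space. It applies to every m-accretive $B$ and every everywhere defined maximal accretive $A$, and it uses only values of $A$, which may be multivalued and unbounded on bounded sets. The iterates converge in norm when the inclusion is solvable and leave every bounded set when it is not. In $q$-uniformly smooth spaces the residual of a solvable problem after $n$ evaluations is $O(n^{-(q-1)/q}\log^2n)$, and this exponent is optimal in $\ell^q$. Conversely, a space is uniformly smooth if a convergent scheme exists in every space finitely representable in it.
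\end{abstract}

\section{Introduction}

In this note we compute zeros of accretive operators from their values, with no continuity or growth assumption. For a maximal monotone operator defined on all of a Hilbert space this was done by Nevanlinna \cite{N}, who built on work of Perov and Yurgelas \cite{PY}. We extend his theorem to all uniformly smooth Banach spaces, in particular to $L^p$, $1<p<\infty$. We may also add an arbitrary m-accretive operator, accessed through its resolvent, or replace the whole space by an open domain. The scheme has a nearly optimal rate, and uniform smoothness turns out to be the weakest sufficient hypothesis that is inherited under finite representability.

The closest earlier results in Banach spaces concern Bruck's regularised iteration \cite{B}, see Reich \cite{R78}. Chidume \cite{C} proved its strong convergence in uniformly smooth spaces for m-accretive operators that have a zero and are bounded on bounded sets. Findling and Kohlenbach \cite{FK} gave a quantitative analysis; see also \cite{C20} for unbounded operators. In that iteration the steps are fixed in advance, so they must be fitted to the operator: for any given steps, a sufficiently steep odd increasing function on the line makes the iterates from $x=1$ diverge. The forward-backward methods for accretive operators in \cite{CP,L} take $A$ single valued and cocoercive. The parameters of our scheme depend only on the space.

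As in \cite{N,PY}, we solve regularised equations up to a computable error. The proof there that each such solve ends uses an angle estimate in Hilbert space. Instead, we restart with a smaller step and compare the iterates with an orbit of the Crandall--Liggett semigroup \cite{CL}. The device of doubling the regularisation while moving its centre is due to Allen-Zhu \cite{AZ}, and was used for minimax problems by Chen and Luo \cite{ChL}.

\section{Iteration scheme}

Let $X\ne\{0\}$ be a real Banach space, and write $(x,f)$ for the pairing with $X^*$. A possibly multivalued operator $A$ in $X$ is accretive if
$$|x-x'|\le |x-x'+\lambda(y-y')|\quad\text{for all } \lambda>0,\ y\in Ax,\ y'\in Ax'.$$
It is maximal if it has no proper accretive extension, and m-accretive if $R(I+\lambda A)=X$ for all $\lambda>0$. An m-accretive operator is maximal. The space is uniformly smooth if
$$\rho_X(\tau)=\sup\{\tfrac12(|x+h|+|x-h|)-1:\ |x|=1,\ |h|=\tau\}$$
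is $o(\tau)$ as $\tau\to0$. Then $X$ is reflexive and $X^*$ is uniformly convex. The duality map $J$, given by $(x,Jx)=|x|^2=|Jx|^2$, is single valued and uniformly continuous on bounded sets, and accretivity means that $(y-y',J(x-x'))\ge0$.

Let $X$ be uniformly smooth and put $T=A+B$. We assume that
\begin{equation}\label{H}
\begin{gathered}
A\text{ is maximal accretive, } D(A)\text{ is open, } B\text{ is m-accretive,}\\
\text{and either } B=0 \text{ or } \overline{D(B)}\subset D(A).
\end{gathered}
\end{equation}
If $D(A)=X$, then $B$ is arbitrary. Maximality is then no restriction either, because a run of the scheme for $A$ is also a run for a maximal extension of $A$.

Fix a nondecreasing function $\rho\ge\rho_X$ with $\rho(\tau)=o(\tau)$. In $L^p$ one may take $\tau^p/p$ for $p\le2$ and $(p-1)\tau^2/2$ for $p\ge2$. The algorithm is as follows.

\smallskip
{\bf Step 1} Choose $\xi\in D(T)$ and $\eta\in T\xi$. Set $\mu=1$, $k=0$, $z=0$.

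\smallskip
{\bf Step 2} Set
$$\theta=2^{k-\mu},\qquad r=2^{-k}/\mu,\qquad L=\frac{|\eta+\theta(\xi-z)|}{\theta r},\qquad \lambda=1/\theta .$$

{\bf Step 3} Let $N$ be the least positive integer with $(1+\lambda\theta)^N\ge L$. Put $u_0=\xi$, and for $i=1,\dots,N$ compute
\begin{equation}\label{it}
w_i=(I+\lambda B)^{-1}u_{i-1},\quad y_i\in Aw_i,\quad g_i=y_i+\theta(w_i-z),\quad u_i=w_i-\lambda g_i .
\end{equation}
The point $w_i$ is \emph{accepted} if it lies in $D(A)$ and
\begin{equation}\label{test}
\rho(\lambda|g_i|/r)\le\lambda\theta .
\end{equation}
As soon as a point is not accepted, halve $\lambda$ and begin Step 3 again.

\smallskip
{\bf Step 4} Set $\xi=w_N$ and $\eta=y_N+(u_{N-1}-w_N)/\lambda$, so that $\eta\in T\xi$. If $k<\mu$, replace $z$ by $(z+\xi)/2$ and $k$ by $k+1$. Otherwise record $\bar x_\mu=\xi$, replace $\mu$ by $\mu+1$, and set $k=0$, $z=0$. Return to Step 2.

\bigskip
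The choice of $y_i\in Aw_i$ is arbitrary. We call one passage through Steps 2--4 a \emph{stage}, and the stages with a common $\mu$ a \emph{cycle}. Let $\{x_n\}$ be the sequence of all accepted points, and put $v_\mu=2^{-\mu}\bar x_\mu$.

\bigskip
{\bf Theorem 1} {\it Let $X$ be uniformly smooth and let \eqref{H} hold. Then every stage is finite, and the following hold.

{\rm (i)} If $T^{-1}0\ne\emptyset$, then $x_n$ converges strongly to the unique $x^*\in T^{-1}0$ such that $(x^*,J(x^*-u))\le0$ for all $u\in T^{-1}0$.

{\rm (ii)} If $T^{-1}0=\emptyset$, then $|x_n|\to\infty$.

{\rm (iii)} Let $d=\dist(0,R(T))$. In both cases $-Jv_\mu$ converges strongly to a functional $f^0$ with $|f^0|=d$ and $(e,f^0)\ge d^2$ for all $e\in R(T)$. If $X$ is also uniformly convex, then $v_\mu\to-a^0$, where $a^0$ is the unique point of $\overline{R(T)}$ nearest to the origin.}

\bigskip
In a Hilbert space $x^*$ is the zero of least norm. Taking $B=0$ and $D(A)=X$ there, we recover the conclusions of \cite{N}.

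To measure the speed we count each computation \eqref{it}, accepted or not, as one evaluation, and we put
$$\res(x)=\inf\{|x-u|+|e|:\ e\in Tu\}.$$
This differs from $|x-(I+T)^{-1}x|$ by at most a factor $2$.

For the negative results we take $B=0$ and $D(A)=X$, and allow any deterministic use of the values of a selection $a(x)\in Ax$. Thus a \emph{method} chooses its $n$th point of evaluation as an arbitrary function of the preceding values of $a$, and its output $\hat x_n$ as an arbitrary function of the first $n$ values. For our scheme, $\hat x_n$ is the last $\bar x_\mu$ recorded within $n$ evaluations.

\bigskip
{\bf Theorem 2} {\it Let $1<q\le2$ and $1/q+1/q'=1$.

{\rm (i)} If in Theorem 1 we have $\rho(\tau)=\kappa\tau^q$ and $T^{-1}0\neq\emptyset$, then
$$\res(\hat x_n)=O(n^{-1/q'}\log^2n).$$

{\rm (ii)} For every method in $\ell^q$ there are an everywhere defined m-accretive $A$, with its range and a zero in the unit ball, and a selection of $A$, such that
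$$\res(\hat x_n)\ge \frac{n^{-1/q'}}{2\log_2 n}\quad\text{for infinitely many } n.$$}

The constant in (i) depends on the operators and on the run. For $L^p$ with $p>2$ we obtain the exponent $1/2$, and we do not claim that it is optimal there.

Say that a Banach space $Y$ \emph{admits a method} if there is a method whose outputs converge to a zero of $A$, for every selection of every m-accretive $A$ with $D(A)=Y$ and $A^{-1}0\ne\emptyset$. Recall that $Y$ is finitely representable in $X$ if each finite dimensional subspace of $Y$ is $(1+\varepsilon)$-isomorphic to a subspace of $X$ for every $\varepsilon>0$.

\bigskip
{\bf Theorem 3} {\it A normed plane admits a method if and only if it is smooth, and $\ell^p$ admits one if and only if $1<p<\infty$. A Banach space $X$ is uniformly smooth if and only if every Banach space finitely representable in $X$ admits a method.}

\bigskip
The theorem does not exclude methods in particular spaces that are not uniformly smooth.

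\section{Proof of Theorem 1}

We first estimate the error of a stage, then show that the stage ends, and finally follow the stages through a cycle. Three auxiliary lemmas, which do not depend on the scheme, are given at the end of the section. By Lemma 1, $A$ is locally bounded, and by Lemma 2, $T$ is m-accretive.

The function $\rho_X$ is convex and vanishes at $0$, so $t\rho_X(|h|/t)$ is nonincreasing in $t$. Since $|w+h|\ge|w|+(h,Jw)/|w|$, it follows that
\begin{equation}\label{sm}
|w-h|\le|w|-(h,Jw)/|w|+2\varepsilon\rho(|h|/\varepsilon)\qquad\text{if } |w|\ge\varepsilon>0 .
\end{equation}
We shall also use that $\rho_X(\tau)\ge\tau-1$. Finally, by the continuity of $J$, a maximal accretive operator is \emph{demiclosed}: if $(u_n,e_n)$ is in its graph, $u_n\to u$ strongly and $e_n\to e$ weakly, then $(u,e)$ is in its graph.

\medskip
\emph{The error of a stage.} Fix a stage and put $Fx=Tx+\theta(x-z)$. This operator is m-accretive, and its unique zero is
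$$P=P(z,\theta)=(I+\theta^{-1}T)^{-1}z .$$
From $(\eta+\theta(\xi-z),J(\xi-P))\ge\theta|\xi-P|^2$ we get $|\xi-P|\le Lr$.

Suppose that $w_i\in D(A)$, $f\in Fc$ and $|w_i-c|\ge\varepsilon>0$. Put $j=J(w_i-c)/|w_i-c|$ and $b_i=(u_{i-1}-w_i)/\lambda\in Bw_i$. Since $g_i+b_i\in Fw_i$, we have $(g_i+b_i-f,j)\ge\theta|w_i-c|$. Moreover
\begin{align*}
|u_{i-1}-c-\lambda f|&\ge|w_i-c|+\lambda(b_i-f,j),\\
|u_i-c|&\le|w_i-c|-\lambda(g_i,j)+2\varepsilon\rho(\lambda|g_i|/\varepsilon),
\end{align*}
the first by pairing with $j$ and the second by \eqref{sm}. Together these give
\begin{equation}\label{one}
|u_i-c|\le|u_{i-1}-c-\lambda f|-\lambda\theta|w_i-c|+2\varepsilon\rho(\lambda|g_i|/\varepsilon).
\end{equation}

Let $w_i$ be accepted. As $\lambda\theta\le1$ and $\rho(\tau)\ge\tau-1$, the test \eqref{test} implies
\begin{equation}\label{short}
|u_i-w_i|=\lambda|g_i|\le2r .
\end{equation}
If $|w_i-P|<r$, then $|u_i-P|\le3r$. Otherwise \eqref{one} with $c=P$, $f=0$, $\varepsilon=r$ gives
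$$|u_i-P|\le|u_{i-1}-P|-\lambda\theta(|u_i-P|-2r)+2r\lambda\theta .$$
In both cases
$$(1+\lambda\theta)\,(|u_i-P|-4r)^+\le(|u_{i-1}-P|-4r)^+ .$$
By \eqref{short}, every accepted point therefore satisfies
\begin{equation}\label{acc}
|w_i-P|\le(1+\lambda\theta)^{-i}|\xi-P|+6r .
\end{equation}
In particular $|w_N-P|\le7r$ when Step 3 is completed.

\medskip
\emph{The stage is finite.} We show that Step 3 is completed whenever $\lambda$ is small enough. Since $1+s\ge2^s$ for $0\le s\le1$,
\begin{equation}\label{N}
N\le\frac{1+\log_2^+L}{\lambda\theta}.
\end{equation}
Hence $N\lambda\le t^*$ for some $t^*$ independent of $\lambda$.

Put $c_i=(I+\lambda F)^{-i}\xi$, $f_0=\eta+\theta(\xi-z)$, and $f_i=(c_{i-1}-c_i)/\lambda$ for $i\ge1$. Then $f_i\in Fc_i$, and $|f_i|\le|f_{i-1}|$ because the resolvent is nonexpansive. By the theorem of Crandall and Liggett \cite{CL} there is a continuous curve $U:[0,\infty)\to X$ with
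$$|(I+\tfrac tmF)^{-m}\xi-U(t)|\le 2t|f_0|/\sqrt m\qquad(t\ge0,\ m\ge1).$$
Thus $U(t)$ is a limit of points at which $F$ has a value of norm at most $|f_0|$. By reflexivity and demiclosedness, $U(t)\in D(F)\subset D(A)$. So $K=U([0,t^*])$ is a compact subset of $D(A)$, and
$$\dist(c_i,K)\le2|f_0|\sqrt{\lambda t^*}\qquad(0\le i\le N).$$

By Lemma 1 and compactness there are $\delta>0$ and $M$ such that the set $V=\{w:\dist(w,K)\le5\delta\}$ lies in $D(A)$, and $|y+\theta(w-z)|\le M$ for all $w\in V$, $y\in Aw$. Put $\gamma=2\delta\rho(\lambda M/\delta)$. Since $\rho(\tau)=o(\tau)$, all sufficiently small $\lambda$ satisfy
$$2|f_0|\sqrt{\lambda t^*}\le\delta,\qquad\lambda M\le\delta,\qquad N\gamma\le\delta,\qquad\rho(\lambda M/r)\le\lambda\theta .$$
For such $\lambda$ we prove by induction on $i\le N$ that $w_1,\dots,w_i$ are accepted and
\begin{equation}\label{tube}
|u_i-c_i|\le2\delta+i\gamma .
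\end{equation}
This is clear for $i=0$. Assume it for $i-1$. As $c_i\in V$, we can write $f_i=g+b$ with $|g|\le M$ and $b\in Bc_i$. Then $c_i=(I+\lambda B)^{-1}(c_{i-1}-\lambda g)$, and so
$$|w_i-c_i|\le|u_{i-1}-c_{i-1}|+\lambda M\le4\delta .$$
Hence $w_i\in V$, $|g_i|\le M$, and $w_i$ is accepted. If $|w_i-c_i|<\delta$, then $|u_i-c_i|\le2\delta$. Otherwise \eqref{one} with $c=c_i$, $f=f_i$, $\varepsilon=\delta$ gives $|u_i-c_i|\le|u_{i-1}-c_{i-1}|+\gamma$. This proves \eqref{tube}, and the stage is finite.

\medskip
\emph{A cycle.} Put $p_\mu=P(0,2^{-\mu})$. The map $z\mapsto P(z,\theta)$ is nonexpansive, and directly from its definition
\begin{equation}\label{id}
P(z,\theta)=P\big(\tfrac12(z+P(z,\theta)),\,2\theta\big).
\end{equation}
In particular $p_\mu=P(p_\mu/2,2^{1-\mu})$, whence
\begin{equation}\label{half}
|p_\mu-p_{\mu-1}|\le|p_\mu|/2 .
\end{equation}

Let $z_k,\theta_k,r_k$ be the parameters of stage $k$ of cycle $\mu$, let $\xi_k$ be its final point, and put $P_k=P(z_k,\theta_k)$. Thus $P_0=p_\mu$ and $\xi_\mu=\bar x_\mu$. By \eqref{acc} and \eqref{id},
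\begin{equation}\label{chain}
|\xi_k-P_k|\le7r_k,\qquad|P_{k+1}-P_k|\le\tfrac12|\xi_k-P_k|\le7r_{k+1}.
\end{equation}
Summing gives $|P_k-p_\mu|\le7(r_0-r_k)$, and therefore
\begin{equation}\label{out}
|\bar x_\mu-p_\mu|\le7/\mu .
\end{equation}

A stage $k\ge1$ starts within $21r_k$ of $P_k$. By \eqref{acc} its accepted points are within $27r_k$ of $P_k$, hence within $7r_0+20r_k\le17/\mu$ of $p_\mu$. For $\mu\ge2$, stage $0$ starts at $\bar x_{\mu-1}$, and there we use \eqref{acc} and \eqref{out}. We find that every accepted point of a cycle $\mu\ge2$ satisfies
\begin{equation}\label{all}
|x_n-p_\mu|\le|p_\mu-p_{\mu-1}|+20/\mu .
\end{equation}

Each cycle is finite, so $\mu\to\infty$ as $n\to\infty$, and we can apply Lemma 3. If $T$ has a zero, then $p_\mu\to x^*$, and \eqref{all} gives (i). If it has none, then \eqref{half} and \eqref{all} give $|x_n|\ge|p_\mu|/2-20/\mu\to\infty$, which is (ii). Finally $v_\mu-2^{-\mu}p_\mu\to0$ by \eqref{out}, and (iii) follows from Lemma 3 and the uniform continuity of $J$.

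It remains to give the lemmas. The first is a theorem of Fitzpatrick, Hess and Kato. The second is proved by classical arguments, compare Kato \cite{K}. The third rests on a theorem of Reich \cite{R80}.

\bigskip
{\bf Lemma 1}, \cite{FHK}. {\it If $X^*$ is uniformly convex, then an accretive operator in $X$ is bounded on a neighbourhood of each interior point of its domain.}

\bigskip
{\bf Lemma 2}. {\it Under \eqref{H} the operator $T$ is m-accretive.}

\medskip
\emph{Proof.} The pair $\lambda A,\lambda B$ also satisfies \eqref{H}. It therefore suffices to show that the nonempty set $R(I+T)$ is closed and open.

Let $u_n+y_n+b_n\to f$ with $y_n\in Au_n$ and $b_n\in Bu_n$. By accretivity $u_n$ converges to some $u$. The $y_n$ are bounded: this is clear if $B=0$, and otherwise $u\in D(A)$ and Lemma 1 applies. Taking weak limits of $y_n$ and $b_n$ along a subsequence, we get $f\in u+Tu$ by demiclosedness. So the range is closed.

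For openness we translate the graphs so that $0\in A0$ and $0\in B0$. Choose $\delta>0$ such that the ball $|u|\le3\delta$ lies in $D(A)$ and $A$ is bounded there by some $M$. We show that $f\in R(I+T)$ whenever $|f|\le\delta$.

Suppose first that $B=0$. Take a selection $a$ of $A$ and put $G(u)=u+a(u)-f$. On the ball, $|G|\le M'=M+4\delta$ and $(G(u),Ju)\ge|u|^2-\delta|u|$. For small $h>0$ the map $I-hG$ takes the ball into itself. Indeed, this is clear at points with $|u|\le2\delta$, and at the others \eqref{sm} gives
$$|u-hG(u)|\le|u|-h\delta+2\delta\rho(hM'/\delta)\le|u|.$$
Let $U_h$ be the polygon with $U_h(ih)=(I-hG)^i0$, and put $\bar U_h(t)=U_h(h\lfloor t/h\rfloor)$. Then $U_h'=-G(\bar U_h)$ almost everywhere, and $|U_h-\bar U_h|\le hM'$. For $s,s'\ge0$ let $W(t)=U_h(t+s)-U_{h'}(t+s')$. The accretivity of $G-I$ and the uniform continuity of $J$ give
$$\tfrac12(|W|^2)'=(W',JW)\le-|W|^2+\omega\quad\text{a.e.},$$
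where $\omega\ge0$ depends only on $h,h'$ and tends to $0$ with them. Hence $|W(t)|^2\le36\delta^2e^{-2t}+\omega$, so $U_h(t)$ has a limit $p$ as $(h,t)\to(0,\infty)$. In the same limit
$$\int_t^{t+1}a(\bar U_h)=U_h(t)-U_h(t+1)+f-\int_t^{t+1}\bar U_h\ \to\ f-p .$$
For $y\in Au$, integrate $(a(\bar U_h)-y,J(\bar U_h-u))\ge0$ over $[t,t+1]$ and pass to the limit. We get $(f-p-y,J(p-u))\ge0$, so $f-p\in Ap$ by maximality. This settles the case $B=0$ and shows that $A$ is m-accretive.

In the general case put $S_h=(I+hA)^{-1}$. The strict contraction
$$u\mapsto\big(I+\tfrac h{1+h}B\big)^{-1}\,\frac{hf+S_hu}{1+h}$$
has a fixed point $u_h$. It satisfies $f\in u_h+y_h+Bu_h$, where $y_h=(u_h-S_hu_h)/h\in AS_hu_h$. Since $I-S_h$ is accretive and $S_h0=0$, we have $|S_hu_h|\le|u_h|\le\delta$. Hence $|y_h|\le M$ and $|u_h-S_hu_h|\le hM$. Using the accretivity of $B$ and then that of $A$, we obtain
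\begin{align*}
|u_h-u_{h'}|^2&\le-(y_h-y_{h'},J(u_h-u_{h'}))\\
&\le2M\,|J(u_h-u_{h'})-J(S_hu_h-S_{h'}u_{h'})|\to0
\end{align*}
as $h,h'\to0$. So $u_h$ and $S_hu_h$ have a common limit $u$, and $f\in u+Tu$ by demiclosedness. \hfill$\square$

\bigskip
{\bf Lemma 3}. {\it Let $T$ be m-accretive in a uniformly smooth space, let $p_\mu=(I+2^\mu T)^{-1}0$, and put $a_\mu=-2^{-\mu}p_\mu$. In the notation of Theorem 1, $p_\mu\to x^*$ if $T$ has a zero, and $|p_\mu|\to\infty$ otherwise. In both cases $Ja_\mu\to f^0$, and $a_\mu\to a^0$ if $X$ is uniformly convex.}

\medskip
\emph{Proof.} Note that $a_\mu\in Tp_\mu$. If $T$ has a zero, Reich's theorem \cite{R80} states that $(I+tT)^{-1}0$ converges strongly to a zero $x^*$ as $t\to\infty$. For every zero $u$, accretivity gives $(p_\mu,J(p_\mu-u))\le0$, and this passes to the limit. Two zeros with this property coincide, as one sees by adding their inequalities.

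Suppose that a subsequence of $p_\mu$ is bounded, and let $S=(I+T)^{-1}$. Along it $|p_\mu-Sp_\mu|\le|a_\mu|\to0$. The minimisers of $u\mapsto\limsup|p_\mu-u|$, taken along the subsequence, thus form a nonempty bounded closed convex set invariant under $S$. In a uniformly smooth space a nonexpansive self-map of such a set has a fixed point \cite{GK}. Hence $T$ has a zero.

Now let $e\in Tu$ and put $a'_\mu=a_\mu+2^{-\mu}u$. Multiplying $(a_\mu-e,J(p_\mu-u))\ge0$ by $2^{-\mu}$ gives
$$|a'_\mu|^2\le(e+2^{-\mu}u,\,Ja'_\mu).$$
Thus $\limsup|a_\mu|\le|e|$ for all $e\in R(T)$, so $|a_\mu|\to d$. The same inequality then gives $\liminf(e,Ja_\mu)\ge d^2$. Every weak cluster point of $Ja_\mu$ therefore lies in
$$\{f\in X^*:\ |f|\le d,\ (e,f)\ge d^2\text{ for all }e\in R(T)\}.$$
This set is convex, and letting $|e|\to d$ shows that its elements have norm $d$. As $X^*$ is uniformly convex, the set is a single point $f^0$, and $Ja_\mu\to f^0$ strongly.

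If $X$ is uniformly convex, then $J^{-1}$ is single valued and continuous, so $a_\mu\to a^0=J^{-1}f^0\in\overline{R(T)}$. Any $a\in\overline{R(T)}$ of norm $d$ has $(a,f^0)\ge d^2$, whence $Ja=f^0$ and $a=a^0$. \hfill$\square$

\section{Proof of Theorem 2}

(i) In cycle $\mu$ the product $\tau=\theta_kr_k=2^{-\mu}/\mu$ does not depend on $k$. The vectors $e_k=\theta_k(z_k-P_k)\in TP_k$ satisfy
$$e_{k+1}-e_k=\theta_k\big(\xi_k-P_k+2(P_k-P_{k+1})\big).$$
By \eqref{chain} this has norm at most $14\tau$. Since $e_0=-2^{-\mu}p_\mu$ and $p_\mu$ converges,
\begin{equation}\label{res}
\res(\bar x_\mu)\le|\xi_\mu-P_\mu|+|e_\mu|\le2^{-\mu}(|p_\mu|+21)=O(2^{-\mu}).
\end{equation}

We now count the evaluations. Choose $\delta>0$ such that $A$ is defined and bounded on the closed ball of radius $2\delta$ about $x^*$, and take $b^*\in Bx^*$. By Theorem 1 and \eqref{short}, in all late cycles the starting points $u_0$, the accepted $w_i$ and the corresponding $u_i$ are within $\delta$ of $x^*$. If $\lambda|b^*|\le\delta$, every point tried in such a cycle satisfies
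$$|w_i-x^*|\le|u_{i-1}-x^*|+\lambda|b^*|\le2\delta .$$
The centres $z$ are convex combinations of $0$ and accepted points, and $\theta\le1$. So at these trials $|g_i|\le M$, with $M$ independent of the stage.

Put $s=\lambda\theta$. Step 3 is then completed provided that $s|b^*|\le\delta\theta$ and $\kappa(sM/\tau)^q\le s$. As $\tau^{q'}\le\tau\le\theta$, both hold when $s\le c\tau^{q'}$, for a fixed $c\in(0,1]$. The successive values of $s$ are $1,\frac12,\frac14,\dots$, so the last one is at least $c\tau^{q'}/2$. By \eqref{N} the stage uses at most
$$4c^{-1}(1+\log_2^+L)\,\tau^{-q'}$$
evaluations. In Step 4 the vectors $y_N,u_{N-1},w_N$ are bounded and $1/\lambda\le1/s$. Hence $|\eta|\le2^{O(\mu)}$, and $\log_2^+L=O(\mu)$ in the next stage.

A cycle has $\mu+1$ stages, so the first $\mu+1$ cycles use $O(\mu^{2+q'}2^{\mu q'})$ evaluations. If $\bar x_\mu$ is the last point recorded within $n$ evaluations, then $n$ is at most this number. Since $q'\ge2$, we get $2^{-\mu}=O(\mu^2n^{-1/q'})$. Together with \eqref{res} this proves (i) when $\mu\le\log_2n$. When $\mu>\log_2n$, \eqref{res} gives the better bound $O(1/n)$.

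\medskip
(ii) We use the resisting oracle of Nemirovsky and Yudin \cite{NY}, after checking that its operators are accretive in $\ell^q$. Split the coordinates into blocks indexed by $i\ge1$. Block $i$ has size $2m$ and weight $c$, where
$$m=2^{2^i},\qquad c=2^{-i}=1/\log_2m .$$
On this block consider
$$\phi(x)=c\max\{l_1(x),\dots,l_{2m}(x),-h\},\qquad h=c(2m)^{-1/q}.$$
Here $l_1,\dots,l_{2m}$ are the coordinate functionals of the block, with an order and signs to be chosen. The subdifferential $\partial\phi(x)$ is the convex hull of the gradients of the pieces active at $x$. Let $A$ act as $\partial\phi$ on each block, and let $a$ select in each block the gradient of the first active piece.

Since $\sum c^q\le1$, the operator $A$ is everywhere defined and has its range in the unit ball. The point with $l_j=-h$ for all $j$, in each block, is a zero and lies in that ball.

In $\ell^q$, $Jx$ is a positive multiple of the sequence $(\psi(x_j))$, where $\psi(t)=|t|^{q-1}\operatorname{sign}t$. In a given block, take a piece of the maximum active at $x$ and a piece active at $x'$. Let $\Delta$ and $\Delta'$ be their respective increments from $x'$ to $x$. Then $\Delta\ge\Delta'$, and the corresponding gradients $y,y'$ satisfy
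$$\sum_j(y_j-y'_j)\psi(x_j-x'_j)=c(\psi(\Delta)-\psi(\Delta'))\ge0 .$$
This inequality passes to convex combinations and to sums over blocks, so $A$ is accretive. The inclusion $f\in x+\lambda Ax$ can be solved in each block, because $\phi$ is convex. The solution is in $\ell^q$, since $|x-f|\le\lambda$. Thus $A$ is m-accretive.

We choose the $l_j$ while the method runs, in all blocks at once. Let $w$ be the $n$th point of evaluation, with $n\le m$. Take an unused coordinate of the block at which $w$ has the largest modulus, and let $l_n$ be this coordinate, signed so that $l_n(w)\ge0$. Whatever is chosen later, no later piece exceeds $l_n$ at $w$. Hence this block of $a(w)$ is already determined. After $m$ evaluations the output $\hat x_m$ is determined too. We then complete the block so that $l_j(\hat x_m)\ge0$ for all $j>m$.

Let $e\in Au$ and consider this block. If the constant piece is active at $u$, then $l_j(u)\le-h$ for all $j$, so $|\hat x_m-u|\ge hm^{1/q}\ge c/2$. If it is not, the block of $e$ has $\ell^1$-norm $c$, so $|e|\ge c(2m)^{-1/q'}$. In both cases $|\hat x_m-u|+|e|\ge\frac c2m^{-1/q'}$. This proves (ii), with $n=2^{2^i}$, $i\ge1$.

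\section{Proof of Theorem 3}

Smooth planes and the spaces $\ell^p$, $1<p<\infty$, are uniformly smooth. If $Y$ is finitely representable in $X$, then $\rho_Y\le\rho_X$. So all the positive assertions follow from Theorem 1.

Let $E$ be a plane that is not smooth. We construct two m-accretive operators that have a common selection but different zeros. The construction adapts to a general norm the example, in the maximum norm, by which Crandall and Liggett \cite{CL} showed that a semigroup need not determine its generator.

Take a unit vector $e$ and distinct functionals $f_1,f_2$ of norm one with $f_i(e)=1$. The kernel of $g=f_1-f_2$ is $\mathbb Re$, so there are vectors $b_1,b_2$ with
$$x-f_i(x)e=g(x)b_i\qquad(x\in E,\ i=1,2).$$
These identities give $g(b_i)=1$, $f_i(b_i)=0$ and $b_2-b_1=e$. Hence $f_1(b_2)=1$ and $f_2(b_1)=-1$. If $j$ is a functional of norm one with $j(x)=|x|$, then
\begin{equation}\label{pl}
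g(x)\,j(b_i)=|x|-f_i(x)j(e)\ge0 .
\end{equation}
Put $b=b_1+b_2$, and let $\Gamma_\pm$ be the broken line from $-b$ through $\pm e$ to $b$. Its two segments have the directions $b_1$ and $b_2$. Define
$$A_\pm x=\begin{cases}\{b\},&g(x)>0,\\ \Gamma_\pm,&g(x)=0,\\ \{-b\},&g(x)<0.\end{cases}$$

Fix the sign, and let $y\in A_\pm x$, $y'\in A_\pm x'$ with $x\ne x'$ and $y\ne y'$. For accretivity it suffices to find a functional $j$ of norm one with $j(x-x')=|x-x'|$ and $j(y-y')\ge0$. If $g(x)>g(x')$, then $y-y'=\alpha b_1+\beta b_2$ with $\alpha,\beta\ge0$, and \eqref{pl} applies to $x-x'$. The case $g(x)<g(x')$ is symmetric. If $g(x)=g(x')$, then $x-x'$ is a multiple of $e$, and up to sign $y-y'=\alpha b_1+\beta b_2$ with $\alpha,\beta\ge0$. The functional $(\alpha f_1+\beta f_2)/(\alpha+\beta)$ norms $e$ and vanishes at $y-y'$, so it or its negative will do.

The inclusion $f\in x+\lambda A_\pm x$ is solved by $x=f-\lambda b$ if $g(f)>2\lambda$, and by $x=f+\lambda b$ if $g(f)<-2\lambda$. Otherwise it is solved by $x=f-\lambda y$, where $y\in\Gamma_\pm$ and $g(y)=g(f)/\lambda$. Thus $A_\pm$, and with them $I+A_\pm$, are m-accretive. The unique zero of $I+A_\pm$ is $\mp e$.

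The map equal to $x+b$ for $g(x)\ge0$ and to $x-b$ for $g(x)<0$ is a selection of both $I+A_+$ and $I+A_-$. Given this selection, a method produces one sequence, which cannot converge to both $e$ and $-e$. So $E$ admits no method. The same argument applies in $\ell^1$ and $\ell^\infty$, with $I+A_\pm$ on the first two coordinates and the identity on the rest.

Finally, suppose that $X$ is not uniformly smooth. Since $\rho_X(t)/t$ is nondecreasing, there are $\varepsilon>0$ and unit vectors $x_n,h_n$ such that
$$|x_n+th_n|+|x_n-th_n|-2\ge\varepsilon t$$
for $t=1/n$, and hence, by convexity, for all $t\ge1/n$. A subsequence of the seminorms $(s,t)\mapsto|sx_n+th_n|$ converges uniformly on bounded subsets of $\mathbb R^2$. Its limit $\nu$ has $\nu(1,0)=1$ and is not differentiable at $(1,0)$. A degenerate seminorm on $\mathbb R^2$ is the modulus of a linear form, which is differentiable wherever it is nonzero. So $\nu$ is a norm. The plane $(\mathbb R^2,\nu)$ is finitely representable in $X$ and is not smooth, and therefore it admits no method.

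\end{document}
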